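# Certified Feature Purification via a Single Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative inference, a Fusion Center predicts from features sent by several agents, some of which may be silent or adversarial. Liu et al. (2022) proved that their purification method, CoPur, recovers the features exactly when they lie on the manifold of an AutoEncoder, and stably when they lie near it. We give a simpler proof of both guarantees, with the same constants and no added assumptions. Stable recovery follows by taking norms in one vector identity. Exact recovery, for both the sum-of-norms and the block-counting objective, then needs no further estimate.

## 1 Introduction

Sensors that watch the same event produce redundant features, and a Fusion Center (FC) can use this redundancy to repair features that were dropped or forged. CoPur (Liu et al., 2022) learns the redundancy with an AutoEncoder. Among the vectors that the AutoEncoder reconstructs well, it selects one closest to the received features in a sum of block norms. Its main guarantee (Liu et al., 2022, Theorem 4) bounds the recovery error independently of the size of the corruptions.

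The published proof, the only one we know of, is elementary and follows a pattern from robust regression. It bounds the objective of a competing point from below. This requires removing one reconstruction error, splitting the other between clean and corrupted agents, estimating the two groups in different ways, and reassembling the pieces. The block-counting objective needs a second, combinatorial argument. This note asks: *Can the splitting of the errors and the second argument both be avoided?*

**Technical Contributions**:

- We prove stable recovery by writing one auxiliary vector as a sum of four terms. The hypotheses bound three of them directly, and the fourth appears in the recovery condition. Neither the objective nor a reconstruction error is ever split.
- We deduce both exact recovery statements from the stable one, using a standard symmetry. Theorems 1–4 of Liu et al. (2022) thus rest on one use of the triangle inequality.

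The proofs use no outside results. Section 4 credits the ideas they draw on.

## 2 Collaborative inference and feature purification

### 2.1 System setting

A feature vector $x=[x_1;\dots;x_M]$ has one Euclidean block for each of $M$ agents. The FC holds an AutoEncoder $A=\mathcal D_\phi\circ\mathcal E_\psi$, whose encoder and decoder may be arbitrary maps. Its reconstruction error is
$$\rho(x)=\sum_{i=1}^M\|[A(x)-x]_i\|_2 .$$

### 2.2 Threat model

The FC receives blocks $h_i$ only for $i$ in a set $\Omega\subseteq\{1,\dots,M\}$. The other blocks of $h$ play no role and may be set to zero. Write
$$\|x\|=\sum_{i\in\Omega}\|x_i\|_2,\qquad N(x)=|\{i\in\Omega: x_i\neq0\}|,$$
and let $x_T$ be $x$ with the blocks outside $T$ set to zero. The seminorm $\|\cdot\|$ is additive on vectors whose nonzero observed blocks are disjoint, and $\|A(x)-x\|\le\rho(x)$.

Fix an integer $0\le q\le|\Omega|$. The attacker may change up to $q$ observed blocks of the true vector $l^*$ arbitrarily, so $N(h-l^*)\le q$. This is the combined attack (threat model C) of Liu et al. (2022). Their missing-feature attack (model B) is the case $q=0$.

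### 2.3 Inference procedures

CoPur is defined through three programs:
$$\min_l\ N(h-l)\quad\text{s.t.}\quad A(l)=l,\tag{1}$$
$$\min_l\ \|h-l\|\quad\text{s.t.}\quad A(l)=l,\tag{2}$$
$$\min_l\ \|h-l\|\quad\text{s.t.}\quad \rho(l)\le\delta.\tag{3}$$
These are Eqs. 4–6 of Liu et al. (2022). Given a solution $\hat l$, the FC classifies $A(\hat l)$.

## 3 Theoretical analysis

We state the noiseless guarantee first and the main, noisy guarantee second. Complete proofs are in Section A.

### 3.1 Noiseless case

**Theorem 1. (Exact feature recovery)** Suppose that
$$\|v_S\|>\|v_B\|$$
for every nonzero difference $v$ of two vectors in the range of $\mathcal D_\phi$, and every partition $\{S,B\}$ of $\Omega$ with $|B|=q$. If $A(l^*)=l^*$ and $N(h-l^*)\le q$, then Eq. 1 and Eq. 2 each have $l^*$ as their only solution.

Section A.2 derives this from Theorem 2 below.

**Remark 1.** This is Theorem 2 of Liu et al. (2022), whose additional condition $q<|\Omega|/2$ we do not use. The case $q=0$ is their Theorem 1.

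### 3.2 Noisy case

**Theorem 2. (Stable feature recovery)** Let $\delta,\Delta\ge0$. Suppose that
$$\|v_S\|-\|v_B\|>2\delta\tag{4}$$
for every difference $v$ of two vectors in the range of $\mathcal D_\phi$ with $\|v\|_2>\Delta$, and every partition $\{S,B\}$ of $\Omega$ with $|B|=q$. If $\rho(l^*)\le\delta$ and $N(h-l^*)\le q$, then every solution $\hat l$ of Eq. 3 satisfies
$$\|A(\hat l)-A(l^*)\|_2\le\Delta .$$
More generally, this holds for every $\hat l$ with $\rho(\hat l)\le\delta$ and $\|h-\hat l\|\le\|h-l^*\|$.

The proof, in Section A.1, takes the norm of the vector that equals the attacker's perturbation on the corrupted blocks and the recovery error on the clean blocks.

**Remark 2.** This is Theorem 4 of Liu et al. (2022), and the case $q=0$ is their Theorem 3. The proof uses Eq. 4 for only one set $B$, which contains the corrupted blocks. It therefore also covers a fixed set of attackers.

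**Remark 3.** The argument has no slack: the theorem fails if $>$ is weakened to $\ge$ in Eq. 4. Take three scalar blocks, all observed, with $q=\delta=1$ and $\Delta=0$. Let the decoder have range $\{(0,0,0),(2,2,2)\}$, and let $A$ choose a nearest point of this set in $\|\cdot\|$. The left side of Eq. 4 is then always $2\delta$. Put $l^*=(1,0,0)$ and $h=(1,0,2)$. Since $h$ is at distance $3$ from both decoder outputs, every feasible point has objective at least $2$. Hence $\hat l=(1,2,2)$ solves Eq. 3, although $A(\hat l)\ne A(l^*)$.

## 4 Related work and discussion

**Recovery from sparse corruptions.** The hypothesis of Theorem 1 is a form of the null space property of compressed sensing. Kekatos & Giannakis (2011, Theorem 1) give its block version for linear models. Yi et al. (2018, Theorems 4.1 and 4.2) give noiseless recovery conditions for nonlinear models with scalar blocks, and attribute them to Xu et al. (2013). Flores & Briceño-Arias (2013, Lemma 3.3) handle outliers together with dense noise in linear regression. They too split the objective and apply a reverse triangle inequality to each part.

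**Borrowed ideas.** Additivity of the norm on disjoint supports is a standard tool, called decomposability by Negahban et al. (2012). When $\delta=0$, our calculation is essentially the textbook null space argument (Foucart & Rauhut, 2013, Section 4.1). The observation that uniform $\ell_1$ recovery implies $\ell_0$ recovery is also found there. What we add is the identity in Eq. 5, which brings in both reconstruction errors without another step and keeps the sharp constant $2\delta$.

**Splitting the objective vs. one identity.** Liu et al. (2022, Eqs. 45–59) make three separate reverse-triangle estimates: over all observed blocks, over the clean blocks, and over the corrupted blocks. The last two keep different leading terms, and each produces part of the reconstruction error of $l^*$. These parts must be recombined before the bound $\delta$ applies. In Section A.1 only $v$ is split, and this happens before any norm is taken. Each hypothesis then applies to a whole term as it stands.

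**Counting blocks vs. symmetry.** For Eq. 1, Liu et al. (2022, Section A.4) count the blocks where two candidates agree, divide $\Omega$ into three sets, and apply the hypothesis twice to reach a contradiction. Kekatos & Giannakis (2011, Lemma 2) use the same division. We need neither the count nor the division, because either candidate can play the role of $l^*$.

## 5 Conclusions

The recovery guarantees of CoPur under missing and corrupted features all follow from one four-term identity and the triangle inequality. Checking the recovery condition for a trained network, and solving the nonconvex programs, are separate problems that this note does not address.

## References

S. Flores and L. M. Briceño-Arias. Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery. arXiv:1310.7637, 2013.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

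V. Kekatos and G. B. Giannakis. From sparse signals to sparse residuals for robust sensing. *IEEE Transactions on Signal Processing*, 2011. arXiv:1011.0450.

J. Liu, C. Xie, O. O. Koyejo, and B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.

S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 2012. arXiv:1010.2731.

W. Xu, M. Wang, J.-F. Cai, and A. Tang. Sparse error correction from nonlinear measurements with applications in bad data detection for power networks. *IEEE Transactions on Signal Processing*, 2013.

J. Yi, A. D. Le, T. Wang, X. Wu, and W. Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.

# Supplemental Material

## A Proofs

### A.1 Proof of Theorem 2 (stable recovery)

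*Proof.* Put $e=h-l^*$. Since $l^*$ is feasible, every solution $\hat l$ of Eq. 3 has $\rho(\hat l)\le\delta$ and $\|h-\hat l\|\le\|e\|$. We use nothing else about $\hat l$.

Choose $B\subseteq\Omega$ of size $q$ so that $e$ vanishes on $S=\Omega\setminus B$, and let $v=A(l^*)-A(\hat l)$. On the observed blocks,
$$e+v_S=(h-\hat l)+\big(\hat l-A(\hat l)\big)+\big(A(l^*)-l^*\big)-v_B,\tag{5}$$
because the three bracketed terms sum to $e+v$. As $e$ vanishes on $S$, taking norms gives
$$\|e\|+\|v_S\|=\|e+v_S\|\le\|e\|+\delta+\delta+\|v_B\| .$$
Thus $v$ is a difference of decoder outputs for which Eq. 4 fails, so $\|v\|_2\le\Delta$. $\square$

### A.2 Proof of Theorem 1 (exact recovery)

*Proof.* The hypothesis is that of Theorem 2 with $\delta=\Delta=0$. For any fixed points $x,y$ of $A$, that theorem therefore gives
$$N(h-x)\le q\ \text{ and }\ \|h-y\|\le\|h-x\|\quad\Longrightarrow\quad y=x.\tag{6}$$
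Taking $x=l^*$ shows that $l^*$ is the only solution of Eq. 2.

For Eq. 1, let $l$ be a fixed point with $N(h-l)\le N(h-l^*)\le q$. Label $l$ and $l^*$ as $x$ and $y$ in whichever order gives $\|h-y\|\le\|h-x\|$. By Eq. 6, $l=l^*$. $\square$
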